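# Comparing Positional Encodings on Typical Node Features: A Sharp Threshold for Graph Transformers

Claude

*Autonomous unpublished manuscript*

## Abstract

Absolute and relative positional encodings (APEs and RPEs) give graph transformers the same distinguishing power on graphs without features. On graphs with features, they are known to differ on a four-node example. We compare them when the topology is arbitrary and the features are typical. The governing parameter is the *resolution* $D$ of an RPE: the least number of nodes at which two of its rows differ. For random features with $q\ge3$ values, two refinement steps separate all $n$ nodes with high probability once $D$ exceeds
$$\exp\Big((1+o(1))\sqrt{\tfrac{\ln n\,\ln\ln n}{q-1}}\Big).$$
If the RPE determines the graph, a third step identifies the featured graph. The threshold is sharp, including its constant: below it, some RPEs fail at every depth. We also find the sharp threshold for adversarial features perturbed by sparse noise. For the adjacency matrix the threshold is $\exp(\Theta(\sqrt{\ln n}))$, and adding the squared adjacency matrix makes it polylogarithmic. In contrast, if a graph above these thresholds has a nontrivial automorphism, then all APEs fail on almost all features.

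## 1 Introduction

A graph transformer (GT) learns the topology of its input through a positional encoding, which comes in one of two forms.

**Absolute positional encodings (APEs)** attach a vector to each node.

**Relative positional encodings (RPEs)** attach a vector to each pair of nodes and enter through attention. Examples are the adjacency matrix, the shortest-path distance (SPD), the resistance distance (RD), and the heat kernel.

Black et al. (2024) proved that the two forms are interchangeable on unfeatured graphs. They also found two feature assignments on the 4-cycle that an RPE separates and no APE does. Other comparisons of encodings likewise rest on particular hard pairs of graphs (Zhang et al., 2023; 2024; Flora et al., 2026). Such examples do not say whether the advantage of an encoding is rare or typical, or how close an RPE-GT comes to recovering its whole input.

We study these questions by letting an adversary choose the graph and the features, and then adding a little noise to one categorical attribute. The attribute has a constant number of values, so it cannot serve as a node identifier.

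Random features with polynomially many values are identifiers, and they make message passing neural networks (MPNNs) universal (Abboud et al., 2021; see also Sato et al., 2021). A fixed palette fails on some graphs (Nerem et al., 2026). Babai (1981) introduced the parameter that we call resolution, in the setting of coherent configurations. He showed that $O((n/D)\ln n)$ nodes with *unique* labels separate all other nodes. With only $q$ labels, the Littlewood–Offord inequality (Erdős, 1945) and a union bound require $D$ to be polynomial in $n$. Stronger results are known for noise on the *edges* of a graph (Babai et al., 1980; Gaudio et al., 2025; Anastos et al., 2024). There, every node has its own supply of independent random variables. In our setting, all nodes may observe the same few sums of features.

**Our contributions.**

(1) In Section 3, we find the sharp trade-off between resolution and noise at which every RPE separates all nodes. Two iterations suffice above the threshold, and no number of iterations suffices in general below it.

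(2) We show that APEs almost always fail on graphs of large resolution with any symmetry. Thus the behavior seen on the 4-cycle is the typical one.

(3) In Section 4, we compare particular RPEs. The adjacency matrix, and hence an MPNN, needs resolution $\exp(\Theta(\sqrt{\ln n}))$. One extra channel reduces the requirement for any RPE to $(\ln n)^{O(1)}$.

(4) We apply these results to strongly regular, distance-regular and vertex-primitive graphs, and to spectral encodings.

| Encoding | Resolution that guarantees separation of all nodes | Result |
|---|---|---|
| Arbitrary RPE | $\exp\big((1+o(1))\sqrt{\ln n\ln\ln n/(q-1)}\big)$ | Theorem 3.2 |
| Adjacency $A$ | $\exp(\Theta(\sqrt{\ln n}))$ | Theorem 4.1 |
| $(A,A^2)$, or any Hamming-aware RPE | $(\ln n)^{\Theta(1)}$ | Theorem 4.2, Remark 4.3 |

*Table 1. Thresholds for uniformly random features with $q\ge3$ values.*

## 2 Positional Encodings and Noisy Features

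Throughout, $G$ has node set $V$ with $|V|=n\ge3$, and $q\ge3$ is fixed. The positive constants $C$ and $c$ depend only on $q$ and may change from line to line.

### 2.1 Positional Encodings and Graph Transformers

An APE assigns to each graph a function on its nodes, and an RPE assigns a function on its ordered pairs of nodes. Both must be preserved by isomorphisms, and neither depends on the features. An RPE need not be symmetric.

For an RPE $\psi$ and features $X$, the ***$\psi$-WL colors*** are
$$\chi^{(0)}(u)=X(u),\qquad \chi^{(t+1)}(u)=\Big(\chi^{(t)}(u),\ \{\!\!\{(\chi^{(t)}(w),\psi(u,w)):w\in V\}\!\!\}\Big).$$
Two featured graphs are *$\psi$-WL indistinguishable* if their multisets of colors agree for all $t$. We use transformers only through the following fact.

**Fact 1** (Black et al., 2024, Lemmas 3.1 and 3.6, extending Zhang et al., 2023). *Two featured graphs are indistinguishable by all GTs with APE $\phi$ iff they have the same multiset of pairs $(X(u),\phi(u))$. If the diagonal values of $\psi$ never occur off the diagonal, then two featured graphs are indistinguishable by all GTs with RPE $\psi$ iff they are $\psi$-WL indistinguishable.*

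Stacking $\psi$ with the identity matrix ensures the condition on the diagonal, and it only refines the colors.

Call $\psi$ ***faithful*** if every bijection between two graphs that preserves $\psi$ is an isomorphism. The adjacency matrix, SPD and the heat kernel are faithful, as is RD on connected graphs.

**Proposition 2.1.** *Let $\psi$ be faithful, and suppose that $\chi^{(2)}$ is injective on $(G,X)$. Then every featured graph with the same multiset of colors $\chi^{(3)}$ is isomorphic to $(G,X)$.*

*Proof.* Match nodes with equal colors $\chi^{(3)}$. This preserves the features and the colors $\chi^{(2)}$, which are distinct. It also preserves $\psi$, because $\chi^{(3)}(u)$ lists $\psi(u,w)$ next to $\chi^{(2)}(w)$ for every $w$. ∎

Injectivity of $\chi^{(2)}$ therefore means that RPE-GTs distinguish $(G,X)$ from every non-isomorphic featured graph.

### 2.2 Properties of RPEs

**Definition 2.2** (Resolution). For nodes $u$ and $v$, let
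$$\Delta(u,v)=\{w\in V:\psi(u,w)\ne\psi(v,w)\},\qquad \delta_\psi(u,v)=|\Delta(u,v)|.$$
The ***resolution*** of $\psi$ on $G$ is $\min_{u\ne v}\delta_\psi(u,v)$.

Thus $\delta=\delta_\psi$ is the Hamming distance between rows. The *histogram* of a node is the multiset of entries in its row.

**Definition 2.3** (Hamming-awareness). An RPE $\psi'$ is a ***Hamming-aware extension*** of $\psi$ on $G$ if:

1. $\psi$ is an entrywise function of $\psi'$;
2. on each set of nodes with a common $\psi'$-histogram, $\delta_\psi$ is an entrywise function of $\psi'$.

The stack $(\psi,\delta_\psi)$ is always such an extension. The stack $(A,A^2)$ is one for $A$, since $\delta_A(u,v)=\deg u+\deg v-2A^2(u,v)$.

### 2.3 Noisy Features

**Definition 2.4.** Features $X:V\to\{1,\dots,q\}$ are ***$p$-noisy*** if they are independent and $\Pr[X(w)=a]\ge p$ for all $w$ and $a$.

Uniform features have $p=1/q$. For smaller $p$, start with any features and replace each one, with probability $qp$, by a uniform value. Our positive results remain true if the nodes carry further, arbitrary attributes, because these only refine the colors.

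## 3 APE-GTs and RPE-GTs on Typical Features

Proofs for this section are in Appendix A.

### 3.1 Main Results: The Threshold for RPEs

**Theorem 3.1.** *Suppose that $\psi$ takes $k$ values on $G$ and has resolution at least $D$. Let $X$ be $p$-noisy. For every integer $r\ge1$ with $\min\{k,17r\}^r\le D/(C\ln^3n)$,*
$$\Pr[\chi^{(2)}\text{ is not injective}]\le\frac Cn+Cn\ln^3 n\left(\frac{C\ln^6n}{pD}\right)^{(q-1)r/2}.$$

The exponent in this bound is optimal. Define
$$\Lambda(p,D)=\frac{q-1}{2}\cdot\frac{\ln(pD)\,\ln D}{\ln\ln D}.$$

**Theorem 3.2** (Sharp threshold). *Fix $\varepsilon>0$. Let $p=p(n)\le1/q$ and $D=D(n)\le n$ satisfy $\ln(pD)/\ln\ln n\to\infty$.*

*(a) Suppose $\Lambda(p,D)\ge(1+\varepsilon)\ln n$. Then for every graph on $n$ nodes, every RPE of resolution at least $D$, and all $p$-noisy features, $\chi^{(2)}$ is injective with probability $1-o(1)$.*

*(b) Suppose $\Lambda(p,D)\le(1-\varepsilon)\ln n$. Then there are a graph on $(1-o(1))n$ nodes, an RPE $\psi$ of resolution at least $D$, and $p$-noisy features $X$ such that, with probability $1-o(1)$:*

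- *no $\chi^{(t)}$ is injective;*
- *some features $X'$ are $\psi$-WL indistinguishable from $X$, although no $\psi$-preserving permutation maps $X$ to $X'$.*

Taking $p=1/q$ gives the first row of Table 1.

The threshold has the following explanation. If the first iteration splits $\Delta(u,v)$ into many small classes, then the second almost surely separates $u$ from $v$. A failure therefore requires about $D$ different rows to observe the same feature counts. These rows impose about $\ln D/\ln\ln D$ independent conditions, and each condition holds with probability about $(pD)^{-(q-1)/2}$. The main work is to show that the conditions are independent in a quantitative sense. A sparse spanner then reduces the union bound from $n^2$ events to $O(n)$ events, which is needed for the sharp constant.

### 3.2 The Failure of APEs

**Theorem 3.3.** *Suppose that $G$ has a nontrivial automorphism and that some RPE has resolution at least $D\ge30\ln^2n$ on $G$. Let $X$ be uniform. With probability at least $1-e^{-D/10}$, there are features $X'$ such that $(G,X)$ and $(G,X')$ are not isomorphic, but no GT with any APE distinguishes them.*

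The symmetry assumption is necessary. On an asymmetric graph, an APE may encode both the graph and the identity of each node.

**Scope and Limitations.** The assumption $q\ge3$ is essential to our proof of Lemma A.1, and our positive results do not cover binary features. The RPE in Theorem 3.2(b) is asymmetric. For symmetric RPEs, we prove that the same threshold is sharp for two iterations (Remark A.7). All results concern distinguishing power, and they make no claim about training or numerical precision.

## 4 Comparing Different RPEs

Proofs of the two theorems in this section are in Appendix B.

### 4.1 Adjacency and Shortest-Path Distance

The adjacency RPE has the distinguishing power of MPNNs (Black et al., 2024). It takes only two values, which lowers its threshold.

**Theorem 4.1.** *Let $X$ be uniform.*

*(a) If $A$ has resolution at least $\exp(C\sqrt{\ln n})$, then the $A$-WL coloring $\chi^{(2)}$ is injective with probability $1-o(1)$.*

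*(b) There are connected undirected graphs on which $A$ has resolution at least $\exp(c\sqrt{\ln n})$, and on which both failures in Theorem 3.2(b) occur with probability $1-o(1)$, for $A$ and for SPD.*

### 4.2 Hamming-Aware RPEs

The next result makes no assumption on the graph as a whole. In particular, it applies to graphs that contain twins.

**Theorem 4.2.** *Let $\psi'$ be a Hamming-aware extension of $\psi$ on $G$. Let $X$ be $p$-noisy, and let $pD\ge C\ln^{20}n$. With probability $1-O(n^{-2})$, two iterations of $\psi'$-WL separate every pair $u,v$ for which $\Delta(u,v)$ contains at least $D$ nodes at pairwise distance $\delta_\psi\ge D$.*

*In particular, if $\psi$ has resolution at least $D$, then the $\psi'$-WL coloring $\chi^{(2)}$ is injective with this probability.*

On the graphs of Theorem 4.1(b), MPNNs and SPD-RPE-GTs of every depth therefore fail on almost all features. Three iterations with $(A,A^2)$ succeed on almost all features.

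**Remark 4.3.** The exponent 20 is not optimized, but it cannot be less than 1. Take disjoint copies of a Paley graph with $\Theta(\ln n)$, and at most $\frac12\log_q n$, nodes. Then $A$ has resolution $\Theta(\ln n)$. Under uniform features, some copy has constant features with probability $1-o(1)$. That copy is vertex-transitive, so no RPE separates its nodes.

### 4.3 Symmetric Graphs and Spectral Encodings

Let $\psi$ be the stable pair coloring of the folklore 2-WL algorithm. It is faithful. It is also a Hamming-aware extension of itself, because the color of $(u,v)$ determines how many nodes $w$ have each pair of colors $(\psi(u,w),\psi(v,w))$.

This coloring is *primitive* if the diagonal has one color and each other color forms a connected digraph. Babai (1981) proved that a primitive coloring with at least three colors has resolution at least $(\sqrt n-1)/2$. Theorem 4.2 gives the following.

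**Corollary 4.4.** *Let $G$ be neither complete nor empty, and let its 2-WL coloring $\psi$ be primitive. If $X$ is $p$-noisy with $p\ge C\ln^{20}n/\sqrt n$, then $\chi^{(2)}$ is injective with probability $1-O(n^{-2})$.*

This covers vertex-primitive graphs. It also covers primitive strongly regular and distance-regular graphs, on which $\psi$ is equivalent to SPD. On those graphs RD works equally well, since it is a strictly increasing function of SPD (Biggs, 1993). Up to logarithmic factors, Babai's $O(\sqrt n\ln n)$ unique labels can thus be replaced by the same number of random changes to a three-valued attribute.

For spectral encodings, small resolution can only come from localized eigenvectors.

**Proposition 4.5.** *Suppose that every eigenvector of the Laplacian $L$ has at least $D$ nonzero entries. Then $(I,L,\dots,L^{n-1})$ and $e^{-L}$ both have resolution at least $D$.*

*Proof.* Fix $u\ne v$, and let $y_\lambda$ be the projection of $e_u-e_v$ onto the $\lambda$-eigenspace. Some $y_\lambda$ is nonzero, so it suffices to show that $y_\lambda(w)=0$ for all $w\notin\Delta(u,v)$. For the stack, this holds because each projection is a polynomial in $L$ of degree less than $n$. For the heat kernel, we have $\sum_\lambda e^{-\lambda}y_\lambda(w)=0$, where all $\lambda$ and $y_\lambda(w)$ are algebraic. The Lindemann–Weierstrass theorem forces each $y_\lambda(w)$ to vanish. ∎

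## 5 Conclusion and Open Questions

We have determined how much resolution guarantees that an RPE recovers a graph with noisy features. On typical features, this separates RPEs from APEs and $(A,A^2)$ from $A$. We leave three questions open. Does Theorem 3.2(a) hold for $q=2$? What is the threshold for symmetric RPEs at unbounded depth? It lies between the first two rows of Table 1. Finally, what is the correct power of the logarithm in Theorem 4.2?

## References

- Abboud, R., Ceylan, İ. İ., Grohe, M., and Lukasiewicz, T. The surprising power of graph neural networks with random node initialization. IJCAI, 2021.
- Althöfer, I., Das, G., Dobkin, D., Joseph, D., and Soares, J. On sparse spanners of weighted graphs. *Discrete Comput. Geom.*, 1993.
- Anastos, M., Kwan, M., and Moore, B. Smoothed analysis for graph isomorphism. arXiv:2410.06095, 2024.
- Babai, L. On the order of uniprimitive permutation groups. *Ann. of Math.*, 1981.
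- Babai, L., Erdős, P., and Selkow, S. Random graph isomorphism. *SIAM J. Comput.*, 1980.
- Biggs, N. Potential theory on distance-regular graphs. *Combin. Probab. Comput.*, 1993.
- Black, M., Wan, Z., Mishne, G., Nayyeri, A., and Wang, Y. Comparing graph transformers via positional encodings. ICML, 2024.
- Delsarte, P., Goethals, J.-M., and Seidel, J. J. Spherical codes and designs. *Geom. Dedicata*, 1977.
- Dereziński, M. and Warmuth, M. Unbiased estimates for linear regression via volume sampling. NeurIPS, 2017.
- Erdős, P. On a lemma of Littlewood and Offord. *Bull. Amer. Math. Soc.*, 1945.
- Esseen, C. G. On the Kolmogorov–Rogozin inequality for the concentration function. *Z. Wahrsch. Verw. Gebiete*, 1966.
- Flora, J., Black, M., Wong, W.-K., and Nayyeri, A. Understanding truncated positional encodings for graph neural networks. arXiv:2606.13671, 2026.
- Gaudio, J., Rácz, M., and Sridhar, A. Average-case and smoothed analysis of graph isomorphism. *Ann. Appl. Probab.*, 2025.
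- Halász, G. Estimates for the concentration function of combinatorial number theory and probability. *Period. Math. Hungar.*, 1977.
- Nerem, R., Black, M., Vasileiou, A., Morris, C., and Wang, Y. The expressive power of random-feature MPNNs across graph sizes. arXiv:2610.12809, 2026.
- Odlyzko, A. On subspaces spanned by random selections of ±1 vectors. *J. Combin. Theory A*, 1988.
- Sato, R., Yamada, M., and Kashima, H. Random features strengthen graph neural networks. SDM, 2021.
- Zhang, B., Luo, S., Wang, L., and He, D. Rethinking the expressive power of GNNs via graph biconnectivity. ICLR, 2023.
- Zhang, B., Zhao, L., and Maron, H. On the expressive power of spectral invariant graph neural networks. ICML, 2024.

## A Details from Section 3

We call the values of $\psi$ on $G$ *symbols* and write $\Sigma$ for the set of symbols. The ***profile*** of a node $w$ is the multiset $\{\!\!\{(X(z),\psi(w,z)):z\in V\}\!\!\}$. It is part of $\chi^{(1)}(w)$, and it determines the histogram of $w$. A set $Z\subseteq V$ is ***$\eta$-crowded*** if at least $\eta|Z|$ of its nodes have the same profile. In A.1–A.4, $X$ is $p$-noisy.

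### A.1 The Second Iteration

**Lemma A.1.** *Let $Z\subseteq\Delta(u,v)$ and $T\ge1$, with $p|Z|\ge4qT$. The probability that $\chi^{(2)}(u)=\chi^{(2)}(v)$ and $Z$ is not $\frac1{2qT^2}$-crowded is at most $q^2e^{-T/3}$.*

*Proof.* For feature values $a\ne b$, let $X^{ab}$ be obtained from $X$ by merging $a$ and $b$. Let $\mathcal P_{ab}$ partition $V$ according to the profiles for $X^{ab}$. For $K\in\mathcal P_{ab}$, let $n_K$ count the nodes of $K\cap Z$ with feature $a$ or $b$. Put
$$W_{ab}=\sum_{K\in\mathcal P_{ab}}\min\{1,pn_K\}.$$
All of these objects are functions of $X^{ab}$.

Condition on $X^{ab}$. The color $\chi^{(1)}(w)$ determines both $X(w)$ and the class of $w$. Hence $\chi^{(2)}(u)=\chi^{(2)}(v)$ implies that, for each $K$,
$$\{\!\!\{\psi(u,w):w\in K,\ X(w)=a\}\!\!\}=\{\!\!\{\psi(v,w):w\in K,\ X(w)=a\}\!\!\}.\tag{1}$$
These events are conditionally independent for different $K$.

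A node with the merged value takes each of $a$ and $b$ with conditional probability at least $p$. We may therefore generate its feature by a fair coin with probability $2p$, and by some other rule otherwise. Switching one node of $K\cap\Delta(u,v)$ between $a$ and $b$ destroys (1). So (1) holds with probability at most $1/2$ if a node of $K\cap Z$ uses a fair coin. Overall, it holds with probability at most
$$1-\tfrac12\big(1-e^{-2pn_K}\big)\le e^{-\min\{1,pn_K\}/3}.$$
Thus the probability that $\chi^{(2)}(u)=\chi^{(2)}(v)$ and some $W_{ab}$ exceeds $T$ is at most $q^2e^{-T/3}$.

It remains to show that $Z$ is crowded when every $W_{ab}$ is at most $T$. Let $a$ be the most frequent feature in $Z$, and let $Z_a$ be the set of nodes of $Z$ with this feature. Choose two other values $b\ne b'$. In each of $\mathcal P_{ab}$ and $\mathcal P_{ab'}$, at most $T$ classes have $pn_K\ge1$. The other classes together contain at most $T/p\le|Z|/(4q)$ nodes of $Z_a$.

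Since $|Z_a|\ge|Z|/q$, some intersection of a class of $\mathcal P_{ab}$ with a class of $\mathcal P_{ab'}$ contains at least $|Z|/(2qT^2)$ nodes of $Z$. For each symbol, the two merged profiles determine the total count and the count of every feature other than $a$. These nodes therefore have the same profile. ∎

### A.2 The First Iteration

We begin with an anti-concentration estimate, proved by the Fourier method of Esseen (1966) and Halász (1977).

**Lemma A.2.** *Let $d_1,\dots,d_r\in[-2,2]^V$. Suppose that each $d_i$ has Euclidean distance at least $\tau>0$ from the span of $d_1,\dots,d_{i-1}$. Then*
$$\Pr\Big[\sum_{w:X(w)=a}d_i(w)=0\text{ for all }i,a\Big]\le\left(\frac{Cr^2}{p\tau^2}\right)^{(q-1)r/2}.$$

*Proof.* Let $S\in\mathbb R^R$, with $R=(q-1)r$, collect these sums for $a<q$. Put $\beta=1/(4r)$. The probability density $\prod_j\beta^{-1}(1-|\theta_j|/\beta)_+$ has a nonnegative Fourier transform that equals 1 at the origin. Hence
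$$\Pr[S=0]\le\beta^{-R}\int_{[-\beta,\beta]^R}\big|\mathbb E e^{\mathrm i\langle\theta,S\rangle}\big|\,d\theta.$$

The expectation factors over the nodes. Fix a node $w$. Let $t_a=\sum_i\theta_{i,a}d_i(w)$ for $a<q$, and let $t_q=0$. Then $|t_a|\le1/2$. Let $b$ be the most likely value of $X(w)$. Since $1-\cos x\ge x^2/3$ for $|x|\le1$,
$$\big|\mathbb Ee^{\mathrm it_{X(w)}}\big|^2\le1-\frac p{3q}\sum_a(t_a-t_b)^2\le1-cp\sum_at_a^2.$$
The last step uses $t_q=0$, which gives $\sum_at_a^2\le(2q+2)\sum_a(t_a-t_b)^2$.

Let $\Gamma$ be the Gram matrix of the $d_i$, and write $\theta_a=(\theta_{i,a})_i$. The integrand is at most $\exp(-cp\sum_{a<q}\theta_a^\top\Gamma\theta_a)$. The integral of this function over $\mathbb R^R$ is $(\pi/(cp))^{R/2}(\det\Gamma)^{-(q-1)/2}$. Finally, Gram–Schmidt gives $\det\Gamma\ge\tau^{2r}$. ∎

Let $w_0$ be a node and $Y\subseteq\mathbb R^V$ a subspace. A node $w$ is ***$\tau$-near*** $(w_0,Y)$ if it has the same histogram as $w_0$ and
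$$\operatorname{dist}\big(g(\psi(w,\cdot))-g(\psi(w_0,\cdot)),\,Y\big)<\tau\quad\text{for every }g:\Sigma\to[-1,1].$$

**Lemma A.3.** *Suppose that, for every $w_0\in Z$ and every $Y$ of dimension at most $r$, at most $\eta|Z|/2$ nodes of $Z$ are $\tau$-near $(w_0,Y)$. Then*
$$\Pr[Z\text{ is }\eta\text{-crowded}]\le(2/\eta)^{r+1}\left(\frac{Cr^2}{p\tau^2}\right)^{(q-1)r/2}.$$

*Proof.* Given a tuple $(w_0,\dots,w_r)\in Z^{r+1}$, start with $Y_0=\{0\}$. Step $i$ succeeds if $w_i$ has the histogram of $w_0$ but is not $\tau$-near $(w_0,Y_{i-1})$. In that case, choose by a fixed rule a vector $d_i=g(\psi(w_i,\cdot))-g(\psi(w_0,\cdot))$ at distance at least $\tau$ from $Y_{i-1}$. Then set $Y_i=Y_{i-1}+\mathbb Rd_i$. Call the tuple *independent* if all $r$ steps succeed. This property does not depend on $X$.

Choose the tuple uniformly and independently of $X$. Let $E$ be the event that it is independent and that all its nodes have the same profile. Equal profiles make all the sums in Lemma A.2 vanish, so that lemma bounds $\Pr[E]$.

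Now fix any $X$ for which $Z$ is $\eta$-crowded, and fix a largest profile class in $Z$. At each step, at least $\eta|Z|/2$ nodes of this class make the step succeed. Hence $\Pr[E\mid X]\ge(2/\eta)^{-(r+1)}$. Comparing the two bounds proves the lemma. ∎

### A.3 Few Rows Are Near a Subspace

Fix $w_0$ and a subspace $Y$ of dimension at most $r$, where $r\ge1$. Let $\Pi$ be the orthogonal projection onto $Y$. Define $B_w\in\{0,1\}^{V\times\Sigma}$ by $B_w(z,\sigma)=1$ iff $\psi(w,z)=\sigma$, and put $M_w=B_w-B_{w_0}$. All matrix norms in this subsection are Frobenius norms, so $\|M_w-M_{w'}\|^2=2\delta(w,w')$.

There may be many symbols, but only $O(r)$ of them matter. Call a symbol $\sigma$ *heavy* if
$$\sum_{z:\psi(w_0,z)=\sigma}\Pi(z,z)\ge\frac1{16},$$
and *light* otherwise. Since $\operatorname{tr}\Pi\le r$, there are at most $16r$ heavy symbols. Let $H_w$ be $M_w$ with its light columns set to zero.

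**Lemma A.4.** *If $w$ is $\tau$-near $(w_0,Y)$, then*
$$\|H_w-\Pi H_w\|^2\le\tau^2,\qquad\|M_w-H_w\|^2\le5\tau^2,\qquad\|M_w-\Pi H_w\|^2\le6\tau^2.$$

*Proof.* Averaging the squared distance in the definition of nearness over uniformly random $g\in\{\pm1\}^\Sigma$ gives $\|M_w-\Pi M_w\|^2\le\tau^2$. This implies the first inequality.

Let $d$ be the column of $M_w$ for a light symbol $\sigma$. The histograms of $w$ and $w_0$ agree, so $d=1_P-1_Q$ for disjoint sets $P,Q$ of the same size $m$. Moreover, $\psi(w_0,\cdot)=\sigma$ on $Q$. The principal submatrix of $\Pi$ on $Q$ is positive semidefinite with trace less than $1/16$. Thus $\|\Pi1_Q\|\le\sqrt m/4$, and so $\|\Pi d\|\le5\sqrt m/4$. It follows that
$$\|d-\Pi d\|^2\ge2m-\tfrac{25}{16}m\ge\tfrac15\|d\|^2.$$
Summing over the light columns gives the second inequality. The third is the sum of the first two. ∎

A subspace of dimension $r$ contains at most $2^r$ binary vectors (Odlyzko, 1988). The next lemma is a robust version of this fact for arbitrary alphabets.

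**Lemma A.5.** *Let $\tau^2=D/(20r)$. Let $N$ be a set of nodes that are $\tau$-near $(w_0,Y)$ and have pairwise distance $\delta\ge D$. Then $|N|\le2\min\{k,17r\}^r$.*

*Proof.* We use volume sampling, as in Dereziński and Warmuth (2017). Let the columns of $U$ be an orthonormal basis of $Y$. Choose a set $J$ of $\dim Y$ nodes with probability $\det(U_J)^2$, where $U_J$ consists of the rows in $J$. These probabilities sum to 1 by the Cauchy–Binet formula.

For $y\in\mathbb R^V$, let $P_Jy$ be the vector of $Y$ that agrees with $y$ on $J$. For $z\notin J$, the Schur complement formula gives
$$|(y-P_Jy)(z)|=\frac{|\det[U\,|\,y]_{J\cup\{z\}}|}{|\det U_J|}.$$
Applying Cauchy–Binet again,
$$\mathbb E\|y-P_Jy\|^2\le(r+1)\det\big([U\,|\,y]^\top[U\,|\,y]\big)=(r+1)\operatorname{dist}(y,Y)^2.$$

Apply this to the columns of each $H_w$. By Lemma A.4 and Markov's inequality, there is a set $J$ such that $\|H_w-P_JH_w\|^2\le4r\tau^2$ for at least half of the nodes $w\in N$.

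Suppose that two of these nodes, $w\ne w'$, have matrices $H_w$ and $H_{w'}$ that agree on the rows in $J$. Then $P_JH_w=P_JH_{w'}$. Treating heavy and light columns separately, we get
$$2D\le\|M_w-M_{w'}\|^2\le16r\tau^2+20\tau^2<2D,$$
a contradiction.

Row $z$ of $H_w$ is determined by $\psi(w,z)$, and all light symbols give the same row. So each of the at most $r$ rows in $J$ has at most $\min\{k,16r+1\}$ possible values. ∎

### A.4 Proof of Theorems 3.1 and 3.2(a)

*Proof of Theorem 3.1.* Put $T=9\ln n$. We may assume that $pD\ge4qT$, since otherwise the bound exceeds 1. Apply Lemma A.1 with $Z=\Delta(u,v)$ to every pair. Except with probability $q^2/n$, every pair $u\ne v$ with $\chi^{(2)}(u)=\chi^{(2)}(v)$ has a $\frac1{2qT^2}$-crowded set $\Delta(u,v)$.

Every metric on $n$ points has a graph with $O(n)$ edges in which any two points are joined by a path of total length $O(\ln n)$ times their distance (Althöfer et al., 1993). Fix such a spanner for $\delta$. Along a short path from $u$ to $v$,
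$$\Delta(u,v)\subseteq\bigcup_e\Delta(e),\qquad\sum_e|\Delta(e)|\le O(\ln n)\,|\Delta(u,v)|.$$
So if $\Delta(u,v)$ is $\frac1{2qT^2}$-crowded, then $\Delta(e)$ is $\eta$-crowded for some spanner edge $e$, where $\eta=c/\ln^3n$.

Each $\Delta(e)$ has at least $D$ nodes, at pairwise distance at least $D$. The assumption on $r$ gives $2\min\{k,17r\}^r\le\eta D/2$ and $r\le\log_2n$. By Lemmas A.3 and A.5,
$$\Pr[\Delta(e)\text{ is }\eta\text{-crowded}]\le(2/\eta)^{r+1}\left(\frac{Cr^3}{pD}\right)^{(q-1)r/2}\le C\ln^3n\left(\frac{C\ln^6n}{pD}\right)^{(q-1)r/2}.$$
A union bound over the $O(n)$ edges completes the proof. ∎

*Proof of Theorem 3.2(a).* Take
$$r=\left\lfloor\frac{\ln\big(D/(C\ln^3n)\big)}{\ln\ln D}\right\rfloor=(1-o(1))\frac{\ln D}{\ln\ln D}.$$
For large $n$ we have $17r\le\ln D$, so Theorem 3.1 applies. Its bound is $C/n+n^{1+o(1)}e^{-(1-o(1))\Lambda}=o(1)$. ∎

### A.5 Proof of Theorem 3.3

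**Lemma A.6.** *Suppose that some RPE has resolution at least $D$ on $G$. Let $S$ be the set of nodes moved by some automorphism, and suppose that $s=|S|>0$. Then $s\ge D$ and $|\operatorname{Aut}G|\le\exp(3(s/D)\ln^2n)$.*

*Proof.* If $u\ne v$ lie in one orbit, then $\psi(u,w)=\psi(v,w)$ for all $w\notin S$. Thus $\Delta(u,v)\subseteq S$, and $s\ge D$.

Sample $b=\lceil2(s/D)\ln n\rceil$ nodes of $S$ independently. They miss a given such set $\Delta(u,v)$ with probability at most $n^{-2}$. Hence some sample meets all of these sets. An automorphism that fixes this sample pointwise is the identity, so $|\operatorname{Aut}G|\le n^b$. ∎

*Proof of Theorem 3.3.* Every APE is constant on orbits. Call two feature assignments equivalent if they have the same multiset of values on each orbit. By Fact 1, no APE-GT distinguishes equivalent assignments.

Fix the features outside $S$. An orbit of size $m\ge2$ admits
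$$\prod_{i=1}^m\frac{q-1+i}{i}\le\left(\frac{q(q+1)}2\right)^{m/2}$$
multisets, where the inequality holds because the factors decrease. So there are at most $(q(q+1)/2)^{s/2}$ equivalence classes.

A class whose members are all isomorphic has at most $|\operatorname{Aut}G|$ members. The probability that $X$ lies in such a class is therefore at most
$$|\operatorname{Aut}G|\left(\frac{q+1}{2q}\right)^{s/2}\le e^{s/10}(2/3)^{s/2}\le e^{-D/10}.\qquad∎$$

### A.6 Proof of Theorem 3.2(b)

On an asymmetric graph, every matrix is the value of some RPE. It therefore suffices to construct the matrix $\psi$.

**Construction.** Let $m=\lceil D\rceil$, and let $\ell$ be the least integer with $(\ell-1)!\ge m$. Then $\ell=(1+o(1))\ln D/\ln\ln D$. A *gadget* has $\ell$ blocks. The nodes of block $i$ are $m$ distinct permutations $x$ of $\{1,\dots,\ell\}$ with $x(i)=1$.

Set $\psi(x,x)=0$, and set $\psi(x,y)=x(j)$ for $y\ne x$ in block $j$. Take $\lfloor n/(\ell m)\rfloor$ gadgets, with $\psi=-1$ between different gadgets. Distinct permutations differ in at least two places, so the resolution is at least $2m$. The assumptions imply $\ln D=o(\Lambda)$, so $\ell m=n^{o(1)}$.

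**Some gadget is balanced.** Give each feature value $a<q$ probability $p$, and give $q$ the remaining probability. By Chebyshev's inequality, with probability at least $1/2$ the counts of $1,\dots,q-1$ in a block all lie within $\sqrt{2qpm}$ of $pm$. So some count vector $\mu$ in this range has probability at least $c(pm)^{-(q-1)/2}$.

Call a gadget *balanced* if all its blocks have count vector $\mu$. This has probability at least
$$\big(c(pm)^{-(q-1)/2}\big)^\ell=e^{-(1+o(1))\Lambda}\ge n^{-1+\varepsilon/2}.$$
There are $n^{1-o(1)}$ independent gadgets. With probability $1-o(1)$, some gadget $K$ is balanced.

**Balanced assignments are indistinguishable.** Let $X'$ agree with $X$ outside $K$ and be balanced on $K$. Under either assignment, a node of $K$ sees the counts $\mu$ through each symbol $2,\dots,\ell$. Through the symbol 1, it sees $\mu$ with its own feature removed. All pairs between $K$ and its complement have the same symbol.

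Induction on $t$ now gives two statements. On $K$, the color $\chi^{(t)}$ is a function of the feature, and it is the same function for $X$ and $X'$. Outside $K$, each node has the same color under $X$ and $X'$. Hence no $\chi^{(t)}$ is injective, and $X$ and $X'$ are indistinguishable.

**They are not all isomorphic.** A $\psi$-preserving permutation of $K$ that fixes one node in each block fixes every node. So there are at most $(\ell m)^\ell$ such permutations. For large $n$ we have $2\le\mu_1\le m-2$, so $K$ has at least $\binom m2^\ell>(\ell m)^\ell$ balanced assignments.

Choose $X'$ so that its restriction to $K$ is not isomorphic to that of $X$. This changes the multiset of isomorphism types of featured gadgets. Since $\psi$-preserving permutations map gadgets to gadgets, none maps $X$ to $X'$. ∎

**Remark A.7** (Symmetric RPEs). Keep $m,\ell,\mu$ and the feature distribution. Form a gadget from two nodes $u,v$, two disjoint sets $S_1,S_2$ of $m$ permutations each, and a set $K$ of $\ell$ blocks of size $m$. Define $\psi$ symmetrically as follows.

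- For $x\in S_i$, let $\psi(u,x)=i$ and $\psi(v,x)=3-i$.
- For $x\in S_1\cup S_2$ and $y$ in block $j$, let $\psi(x,y)=x(j)+2$.
- Each unordered pair in $K$ gets its own new symbol.
- All other entries, including those between gadgets, are 0.

The resolution is at least $m$. Suppose that $X(u)=X(v)$ and that $S_1$, $S_2$ and all blocks have count vector $\mu$. Then $\chi^{(1)}(u)=\chi^{(1)}(v)$, and on $S_1\cup S_2$ the color $\chi^{(1)}$ is a function of the feature. Hence $\chi^{(2)}(u)=\chi^{(2)}(v)$. This event again has probability at least $e^{-(1+o(1))\Lambda}$, so it occurs in some gadget with probability $1-o(1)$.

## B Details from Section 4

### B.1 Proof of Theorem 4.1

Part (a) is Theorem 3.1 with $k=2$, $p=1/q$ and $r=\lfloor\log_2(D/(C\ln^3n))\rfloor$. We prove part (b).

**Construction.** Let $\ell\ge4$ be even, and let $m=\binom\ell{\ell/2}$. A gadget has nodes $(e,i,x)$. Here $e\in\mathbb Z_3$ is the *level*, $i\in\{1,\dots,\ell\}$ is the *block*, and $x\subseteq\{1,\dots,\ell\}$ has size $\ell/2$. Join $(e,i,x)$ to $(e+1,j,y)$ iff $j\in x$.

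Two nodes on one level with different sets $x$ are distinguished by at least $2m$ nodes of the next level. Two nodes on one level in different blocks are distinguished by $2\ell\binom{\ell-2}{\ell/2-1}\ge2m$ nodes of the previous level. Nodes on different levels are distinguished by at least $\ell m/2\ge2m$ nodes.

Let $G$ be the complement of a disjoint union of $\lfloor n/(3\ell m)\rfloor$ gadgets. Its adjacency matrix has resolution at least $2m-2$. It has diameter 2, so SPD is a relabeling of $(I,A)$.

**Some gadget is balanced.** Split each block into the half with $1\in x$ and the half with $1\notin x$. Complementing $x$ matches the two halves. Let $\mu$ be the most likely count vector of a half-block. It has probability at least $(m+1)^{-q}$. Call a gadget *balanced* if:

1. every half-block has count vector $\mu$;
2. for every level, feature $a$ and index $j$, exactly half of the nodes of that level with feature $a$ have $j\in x$.

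Condition on the first requirement, and fix a level $e$. Let $Q_{a,j}$ count the nodes $(e,i,x)$ with feature $a$ such that $1,j\in x$. Let $Q'_{a,j}$ count those with feature $a$ such that $1,j\notin x$. The arrays $Q$ and $Q'$ are independent and identically distributed, with at most $(\ell m+1)^{q\ell}$ possible values. By Cauchy–Schwarz, they are equal with probability at least $(\ell m+1)^{-q\ell}$.

If $Q=Q'$, the number of nodes with feature $a$ and $j\in x$ is $Q_{a,j}+(\ell\mu_a-Q'_{a,j})=\ell\mu_a$. This is the second requirement on level $e$. A gadget is therefore balanced with probability at least $(\ell m+1)^{-9q\ell}\ge e^{-C_0\ell^2}$, where $C_0$ depends only on $q$.

Let $\ell$ be the largest even integer with $C_0\ell^2\le\frac12\ln n$. Then the resolution is at least $\exp(c\sqrt{\ln n})$, and there are $n^{1-o(1)}$ gadgets. With probability $1-o(1)$, one of them is balanced.

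**Conclusion.** Before complementation, every node of a balanced gadget has exactly $2\ell\mu_a$ neighbors with feature $a$. The induction from A.6 applies to $(I,A)$, and hence also to $A$ and SPD. It shows that the colors on this gadget are functions of the feature, and that substituting any other balanced assignment gives an indistinguishable featured graph.

The gadget has at least $q^{3\ell m}e^{-C_0\ell^2}$ balanced assignments. By Lemma A.6, it has only $e^{O(\ell^3)}$ automorphisms. For large $n$, some substitution therefore changes the isomorphism type of the featured gadget, and hence that of the featured graph. ∎

### B.2 Proof of Theorem 4.2

In this subsection, profiles and nearness refer to $\psi'$, while $\delta$, $M_w$ and $H_w$ refer to $\psi$. Nearness for $\psi'$ implies nearness for $\psi$, so Lemma A.4 still applies.

We replace Lemma A.5 by a bound that is polynomial in $r$. The idea is that $\delta$ and $1/\delta$ both have approximately low rank, while their entrywise product off the diagonal is 1. This is a robust form of the rank argument behind the absolute bound of Delsarte et al. (1977).

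**Lemma B.1.** *Let $\dim Y\le r$ and $m=37r^3$, and let $1\le\tau\le\sqrt D/(45m)$. Let $N$ be a set of nodes that are $\tau$-near $(w_0,Y)$ and have pairwise distance $\delta\ge D$. Then $|N|\le Cr^{13}\tau^2\ln n$.*

*Proof.* On $N\times N$, the distance $\delta$ is a function of $\psi'$. Restricting the definition of nearness to the coordinates in $N$ gives the following statement.

$(*)$ For every $f:\mathbb R\to[-1,1]$, there is a subspace of $\mathbb R^N$ of dimension at most $r+1$ that lies within distance $\tau$ of each vector $f(\delta(w,\cdot))$, $w\in N$.

**Step 1: Reduction to one scale.** We may assume that $|N|>2\tau^2$. All balls below are open balls in $(N,\delta)$. For $w\in N$, let $\rho_w$ be the largest power of two such that the ball of radius $\rho_w$ around $w$ has at most $2\tau^2$ nodes. Then $1\le\rho_w\le n$. So some set $N_1$ of at least $|N|/\log_2(2n)$ nodes has a common value $\rho$.

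Take a maximal subset of $N_1$ with pairwise distances at least $4\rho$. The balls of radius $2\rho$ around its members are disjoint, and each has more than $2\tau^2$ nodes. Their normalized indicator vectors are orthonormal. By $(*)$, each has squared projection at least $1/2$ onto one subspace of dimension at most $r+1$. Hence there are at most $2(r+1)\le4r$ of them.

By maximality, the balls of radius $4\rho$ around these nodes cover $N_1$. So some $N_2\subseteq N_1$ has diameter less than $8\rho$ and satisfies
$$|N_2|\ge\frac{|N|}{4r\log_2(2n)}.$$
Put $\xi=1/(40m)$. It suffices to show that $|N_2|\le3m^2\tau^2/\xi^2$. Suppose otherwise.

**Step 2: The matrix $1/\delta$.** Apply $(*)$ to $f(x)=\rho/\max\{x,\rho\}$, and let $y_w$ be the vector that approximates $f(\delta(w,\cdot))$. Call $(w,w')\in N_2\times N_2$ *bad* if
$$\delta(w,w')<\rho\quad\text{or}\quad|y_w(w')-f(\delta(w,w'))|>\xi.$$
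For each $w$, at most $2\tau^2+\tau^2/\xi^2\le3\tau^2/\xi^2$ nodes $w'$ form a bad pair. A random sample of $m$ nodes from $N_2$ thus has fewer than one bad ordered pair in expectation. Fix $w_1,\dots,w_m$ such that $(w_i,w_j)$ is not bad for any $i\ne j$.

The matrix $F(i,j)=y_{w_i}(w_j)/\rho$ has rank at most $r+1$. Since $\rho\le\delta(w_i,w_j)<8\rho$ for $i\ne j$,
$$|F(i,j)\,\delta(w_i,w_j)-1|\le8\xi=\frac1{5m}.$$

**Step 3: The matrix $\delta$.** Let $E(i,j)=\frac12\|\Pi H_{w_i}-\Pi H_{w_j}\|^2$, in the Frobenius norm. The matrices $\Pi H_w$ lie in a space of dimension at most $16r^2$. So $E$ has rank at most $16r^2+2$, and its diagonal is zero.

Lemma A.4 gives $|\sqrt{E(i,j)}-\sqrt{\delta(w_i,w_j)}|\le4\tau$. For $i\ne j$ we have $\delta(w_i,w_j)\ge D$, and so
$$\left|\frac{E(i,j)}{\delta(w_i,w_j)}-1\right|\le\frac{9\tau}{\sqrt D}\le\frac1{5m}.$$

**Step 4: Contradiction.** The entrywise product of $E$ and $F$ has rank at most $(r+1)(16r^2+2)\le36r^3<m$. Its diagonal is zero, and its other entries are within $1/(2m)$ of 1. It is therefore within $1/2$ of $\mathbf 1\mathbf 1^\top-I$ in operator norm. That matrix has least singular value 1, so the product has rank $m$. This is a contradiction. ∎

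*Proof of Theorem 4.2.* Fix a pair $u,v$ and a set $Z\subseteq\Delta(u,v)$ as in the statement. The rows of $u$ and $v$ in $\psi'$ also differ on $Z$. Put
$$T=12\ln n,\qquad\eta=\frac1{2qT^2},\qquad r=\lceil5\ln n\rceil,\qquad\tau^2=\frac{cD}{\ln^{16}n}.$$
Choose $c$ small, and then choose the constant in the theorem large. Then $\tau$ satisfies the assumptions of Lemma B.1, and the bound in that lemma is at most $\eta|Z|/2$.

Since $(q-1)/2\ge1$, Lemma A.3 gives
$$\Pr[Z\text{ is }\eta\text{-crowded}]\le\frac2\eta\left(\frac{C'\ln^{20}n}{pD}\right)^r\le\frac2\eta\,e^{-r}=O(n^{-4}),$$
where $C'$ depends only on $q$. By Lemma A.1, $\Pr[\chi^{(2)}(u)=\chi^{(2)}(v)]=O(n^{-4})$. A union bound over the pairs completes the proof. ∎
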